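# Good–Turing Is Minimax Exactly Up to Frequency (log n)/4

Claude

*Autonomous unpublished manuscript*

## Abstract

The Good–Turing estimator predicts the total probability of the symbols that appear exactly $r$ times in a sample of size $n$. Practitioners trust it for small $r$ and smooth it for large $r$, and they switch between the two by rules of thumb. Its exact minimax optimality is known only for the missing mass, $r=0$. We determine the minimax mean squared error, with its leading constant, for every $r=o(n)$. Good–Turing is asymptotically minimax if and only if $r\le(\frac14+o(1))\log n$. Above this threshold, a Laguerre low-pass filter of Good–Turing is minimax, until $r$ is so large that the empirical estimator suffices. The threshold is also the hardest frequency, with risk $(1+o(1))\sqrt{\log n/(2\pi)}\,/\,n$. All results hold for a fixed sample size and an unrestricted alphabet.

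## 1 Introduction

Large alphabets make most observations rare. A linguist meets most words of a corpus only a few times, and an ecologist catches most species only a few times. Raw counts are then a poor guide to probability. The classical remedy pools the symbols seen exactly $r$ times and estimates their total probability $M_r$. Good (1953) estimates it by $(r+1)\Phi_{r+1}/n$, where $\Phi_k$ is the number of symbols seen $k$ times.

The weakness of this formula is that it relies on the single count $\Phi_{r+1}$, which becomes noisy as $r$ grows. Good already recommended smoothing the counts, and standard implementations abandon the raw formula after the first few frequencies (Katz, 1987; Gale and Sampson, 1995). This leaves two questions. How accurately can $M_r$ be estimated? At which $r$ does the raw formula stop being the best choice?

We answer both under worst-case squared error. For fixed $r$, we find the minimax constant and show that Good–Turing attains it (Theorem 1). For growing $r=o(n)$, we give one formula for the minimax risk (Theorem 2). It changes behavior at $r=\frac14\log n$ and again at $r\asymp\log^3n$. The first transition is exactly where Good–Turing stops being minimax (Corollary 1), and it is where estimation is hardest (Corollary 2).

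The threshold has a spectral explanation. Poisson noise damps the Laguerre component at $x$ by $e^{-x/2}$, so components with $x>\log n$ lie below the sampling noise and can be discarded. The Good–Turing weights occupy the band $0\le x\le 4r$. There is something to discard exactly when $4r>\log n$.

A fixed sample size makes the counts dependent. Since $M_r$ is itself a function of the sample, we cannot remove the dependence by discarding observations. We instead treat the counts as Poisson variables conditioned on their sum, and transfer both the upper and the lower bound through this conditioning without losing a constant.

## 2 Related Work

The sharpest earlier results concern the missing mass. Rajaraman et al. (2017) bound its minimax risk within a constant factor and ask for the exact value. Acharya et al. (2018) and Skorski (2021) narrow the range to $[0.570/n,\,0.608/n]$. The preprint *Minimax missing-mass estimation beyond uniformity* (2026) closes the gap in favor of Good–Turing. That result is the case $r=0$ of Theorem 1.

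For general $r$, McAllester and Schapire (2000) give deviation bounds for Good–Turing, and Painsky (2022) studies its worst-case mean squared error. Drukh and Mansour (2005) combine it with the empirical estimator to obtain error $\tilde O(n^{-2/5})$ at every frequency. Acharya et al. (2013) show that linear smoothing of neighboring counts improves on this combination. They estimate the whole vector $(M_r)$ optimally in $\ell_1$ and relative entropy, up to logarithmic factors. Both of our transitions occur inside such factors. We know of no earlier result that gives the minimax constant for any $r\ge1$, or the exact order across growing $r$.

Several of our tools have precedents. Zhang (2005) proves information bounds for sums of random variables in a fixed i.i.d. mixture model. Our fixed-$r$ lower bound follows his tangent-space reasoning, combined with the van Trees inequality (Gill and Levit, 1995). Conditioning on the sample size removes the variance explained by a linear function of that size (Hájek, 1964; Skalnes and Oberst, 2026), and we use this correction for fixed $r$. The Laguerre form of the Poisson kernel is classical (Szegő, 1975), and Polyanskiy and Wu (2021) use Laguerre perturbations for empirical Bayes lower bounds. Spectral cutoffs are known to be efficient for analytic densities (Golubev and Levit, 1996).

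## 3 Counting the Counts

We observe $n$ independent draws from an unknown distribution $p$ on a countably infinite alphabet. Let $N_i$ be the count of symbol $i$, and let $\Phi_k:=\#\{i:N_i=k\}$. Write $P_k(\lambda):=e^{-\lambda}\lambda^k/k!$, and let $\varphi$ be the standard normal density. Logarithms are natural.

**Definition 1** (Minimax Risk). The mass at frequency $r$ is $M_r:=\sum_ip_i\mathbf 1\{N_i=r\}$. The worst-case and minimax risks are
$$\operatorname{risk}(\hat M):=\sup_p\mathbb E(\hat M-M_r)^2,\qquad R(n,r):=\inf_{\hat M}\operatorname{risk}(\hat M).$$
An estimator is *asymptotically minimax* along $r=r_n$ if $\operatorname{risk}(\hat M)/R(n,r)\to1$.

### 3.1 Good–Turing

The infimum runs over all estimators, but we attain it with linear ones. For a sequence $h$, put
$$\hat M^h:=\frac1n\Big(r\Phi_r+\sum_{k\ge1}\big(h(k)-h(0)\big)\Phi_k\Big),$$
where $r\Phi_r:=0$ if $r=0$. The choice $h=0$ is the empirical estimator.

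**Definition 2** (Good–Turing (GT)). GT is $\hat M^g=(r+1)\Phi_{r+1}/n$, where
$$g(k):=(r+1)\mathbf 1\{k=r+1\}-r\mathbf 1\{k=r\}.$$

### 3.2 Filtered Good–Turing

Let $L_k$ be the Laguerre polynomials. The functions $\ell_k(x):=e^{-x/2}L_k(x)$ form an orthonormal basis of $L^2[0,\infty)$. In this basis, $g$ is the coefficient sequence of $\hat g:=(r+1)\ell_{r+1}-r\ell_r$.

**Definition 3** (Filtered GT). A *cutoff* is a smooth function $\chi:[0,\infty)\to[0,1]$ that has bounded support and is constant near $0$. Filtered GT with cutoff $\chi$ and bandwidth $S$ is $\hat M^h$ with
$$h(k):=\int_0^\infty\chi(x/S)\,\hat g(x)\,\ell_k(x)\,dx.\tag{1}$$

We will show that the energy of $\hat g$ in the band $[0,x]$ is approximately
$$H(r,x):=\frac{2r^2}{\pi}(\theta-\sin\theta),\qquad\theta=\theta(r,x):=2\arcsin\min\Big\{1,\sqrt{\tfrac{x}{4r}}\Big\}.$$

## 4 When to Smooth: Theoretical Results

We first treat fixed frequencies, where smoothing gives no first-order gain, and then let $r$ grow. All proofs are in Appendix A.

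### 4.1 Fixed Frequencies

**Theorem 1** (Minimax Risk at a Fixed Frequency). *For each fixed $r\ge0$, GT is asymptotically minimax, and*
$$nR(n,r)\to c_r:=\max_{\lambda\ge0}\big\{(r+1+\lambda)P_r(\lambda)-P_r(\lambda)^2\big\}.$$

The first values are $c_0\approx0.608$, $c_1\approx1.060$, and $c_2\approx1.345$. The term $P_r(\lambda)^2$ is the variance saved by a fixed sample size relative to a Poisson one.

### 4.2 Growing Frequencies

**Theorem 2** (Minimax Risk at a Growing Frequency). *If $r\to\infty$ and $r=o(n)$, then*
$$R(n,r)=(1+o(1))\frac{V(n,r)}n,\qquad V(n,r):=r^{-3/2}\max_{z\in\mathbb R}\ \varphi(z)\big(H(r,\log n)+rz^2\big).$$
*This risk is attained by GT for $r\le\frac14\log n$, by filtered GT for $\frac14\log n<r\le n^{3/4}$, and by the empirical estimator for $r\gg n^{2/3}$.*

The filter has bandwidth $\log(nr^3)$ and a cutoff that sharpens slowly to the indicator of $[0,1]$. The maximum in $V$ occurs at $z^2=\max\{0,\,2-H/r\}$. This gives the following regimes, with $\theta=\theta(r,\log n)$.

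| Range of $r$ | $nR(n,r)$ is asymptotic to |
|---|---|
| fixed | $c_r$ |
| $1\ll r\le\frac14\log n$ | $\sqrt{2r/\pi}$ |
| $\frac14\log n\le r=O(\log n)$ | $\sqrt{2r/\pi}\,(\theta-\sin\theta)/\pi$ |
| $\log n\ll r\ll\log^3n$ | $(\log n)^{3/2}/(3\pi\sqrt{2\pi}\,r)$ |
| $\log^3n\ll r\ll n$ | $\sqrt{2/\pi}\,/(e\sqrt r)$ |

**Corollary 1** (The Good–Turing Threshold). *Let $r=o(n)$. Then GT is asymptotically minimax if and only if $\limsup r/\log n\le\frac14$.*

**Corollary 2** (The Hardest Frequency). *As $n\to\infty$,*
$$\max_{0\le r\le n}R(n,r)=\frac{1+o(1)}n\sqrt{\frac{\log n}{2\pi}},$$
*and $r=\lfloor\frac14\log n\rfloor$ attains this value asymptotically.*

### 4.3 Discussion

The two terms in $V$ have different sources. The term $H$ is the cost of learning the average probability of a symbol seen $r$ times. The term $rz^2$ is the cost of not knowing which symbols landed at count $r$, when their expected counts are $r\pm z\sqrt r$. Filtering reduces only the first cost, and the second takes over at $r\asymp\log^3n$. Beyond that point, the risk of GT exceeds the minimax risk by a factor of order at least $r$.

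Our results are asymptotic, and we do not quantify the $o(1)$ terms. For $r$ proportional to $n$ we prove only the bound $O(1/n)$, which is enough for Corollary 2.

## 5 Conclusion

We determined the minimax risk of $M_r$ to first order at every frequency $r=o(n)$. Up to $\frac14\log n$, no estimator improves on the raw Good–Turing formula in the worst case. Beyond that frequency smoothing helps, and a Laguerre filter captures the whole gain.

## A When to Smooth: Proofs

### A.1 Notation and Standard Facts

Write $T:=\log n$. The symbol $\mathsf E_\lambda$ denotes expectation over $N\sim\mathrm{Poisson}(\lambda)$. Norms $\|\cdot\|$ are in $\ell^2$ or $L^2$, and $\|\cdot\|_4$ is the $L^4$ norm. Limits are taken along a sequence $(n,r_n)$. By passing to subsequences, we may assume that $r$ stays in one of the ranges considered. Constants may depend on fixed parameters such as $\varepsilon,\eta,\chi$, but never on $p$. We write $o_\eta(1)$ for a quantity that tends to zero with $\eta$, uniformly in $n$.

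**Poisson facts.** With $\lambda_i:=np_i$, the counts are independent $\mathrm{Poisson}(\lambda_i)$ variables conditioned on summing to $n$. Hence, for $i\ne j$,
$$\mathbb P(N_i=k)=P_k(\lambda_i)\frac{P_{n-k}(n-\lambda_i)}{P_n(n)},\qquad \mathbb P(N_i=N_j=r)=P_r(\lambda_i)P_r(\lambda_j)\frac{P_{n-2r}(n-\lambda_i-\lambda_j)}{P_n(n)}.\tag{2}$$
Stirling's formula gives $\sup_\mu P_j(\mu)=P_j(j)\sim(2\pi j)^{-1/2}$ and $\sup_jP_j(\mu)\sim(2\pi\mu)^{-1/2}$. It also gives, for $r\to\infty$, $k=r+o(\sqrt r)$, and fixed $a,b\ge0$,
$$\sup_{z\ge-\sqrt r}(1+|z|)^b\big|\sqrt r\,P_k(r+z\sqrt r)-\varphi(z)\big|\to0,\qquad\sup_{\lambda}\lambda^a|\lambda-r|^bP_r(\lambda)=O(r^{a+b/2-1/2}).\tag{3}$$

The GT error for one symbol is $W_\lambda(k):=(r+1)\mathbf 1\{k=r+1\}-\lambda\mathbf 1\{k=r\}$. The identity $(r+1)P_{r+1}=\lambda P_r$ gives $\mathsf E_\lambda W_\lambda=0$ and $\mathsf E_\lambda[W_\lambda(N)(N-\lambda)]=\lambda P_r(\lambda)$. So for any constant $B$,
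$$\mathsf E_\lambda\big(W_\lambda(N)-B(N-\lambda)\big)^2=\lambda\big[(r+1+\lambda-2B)P_r(\lambda)+B^2\big].\tag{4}$$

**Laguerre facts** (Szegő, 1975, Chapters 5 and 7; DLMF). For $x\ge0$ we have $|\ell_k(x)|\le1$, $L_k(0)=1$, and $L_k'=-\sum_{j<k}L_j$. Moreover,
$$(x\ell_k')'+(k+\tfrac12-\tfrac x4)\ell_k=0,\qquad(k+1)L_{k+1}=(k+1-x)L_k+xL_k',\tag{5}$$
$$\sum_k\binom nkp^k(1-p)^{n-k}L_k(x)=L_n(px),\qquad\int_0^\infty P_k(\lambda)J_0(2\sqrt{\lambda x})\,d\lambda=e^{-x}L_k(x),\tag{6}$$
where $J_0$ is the Bessel function.

We also use the leading term of the uniform Bessel expansion (Frenzen and Wong, 1988; DLMF §18.15(iv)), with $J_0$ replaced by its cosine approximation. Let $\nu:=4r+2$ and $\xi(x):=\frac12\int_0^x\sqrt{(\nu-y)/y}\,dy$. For fixed $\gamma>0$, uniformly in $1/\nu\le x\le(1-\gamma)\nu$,
$$\ell_r(x)=\sqrt{2/\pi}\,\big(x(\nu-x)\big)^{-1/4}\Big[\cos\big(\xi(x)-\tfrac\pi4\big)+O\big((\nu x)^{-1/2}\big)\Big].\tag{7}$$

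**The function $H$.** The ratio $H(r,x)/r^2$ is a continuous nondecreasing function of $s=x/r$. It is asymptotic to $s^{3/2}/(3\pi)$ at $0$ and equals $2$ for $s\ge4$. Hence $H(r,S)\asymp r^{1/2}S^{3/2}$ when $S=O(r)$, and $H(r,aS)/H(r,S)\to1$ uniformly as $a\to1$. Also $V(n,r)\asymp r^{-3/2}(H(r,T)+r)$.

### A.2 Proof Strategy

Section A.3 transfers variance upper bounds and Bayes lower bounds from independent Poisson counts to a fixed sample size. Section A.4 shows that the filter (1) has energy about $H$ and is concentrated near $k=r$. It also realizes the filter as a perturbation of a Poisson mixture. Section A.5 converts such a perturbation into a lower bound. In Section A.6, a filter slightly wider than $\log n$ gives the estimator, and a slightly narrower one gives the prior.

### A.3 Fixed-Size Lemmas

Call a symbol *light* if $0<p_i\le1/T$ and *heavy* if $p_i>1/T$.

**Lemma 1** (Variance Under a Fixed Sample Size). *Uniformly over finitely supported $p$, functions $\psi_i$, and constants $B$,*
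$$\operatorname{Var}\sum_{i\text{ light}}\psi_i(N_i)\le(1+o(1))\,n\max\Big\{B^2,\ \max_{i\text{ light}}\lambda_i^{-1}\mathsf E_{\lambda_i}\big(\psi_i(N)-B(N-\lambda_i)\big)^2\Big\}.$$

*Proof.* Split each heavy symbol into light pieces, and give the pieces $\psi_i=0$. This does not change the law of the sum. Since $\sum_i(N_i-\lambda_i)=0$, we may then replace every $\psi_i(k)$ by $\psi_i(k)-B(k-\lambda_i)$.

Let $X_1,\dots,X_n$ be the draws. Any function of $N_i$ has an expansion
$$\psi_i(N_i)=\sum_{A\subseteq[n]}c_{i,|A|}\prod_{a\in A}(\mathbf 1\{X_a=i\}-p_i).$$
Terms with different $A$ are orthogonal, including across symbols. Therefore
$$\operatorname{Var}\sum_i\psi_i(N_i)=\sum_{j\ge1}\binom nj\sum_{i,i'}c_{ij}c_{i'j}\big(p_i\mathbf 1\{i=i'\}-p_ip_{i'}\big)^j.$$
Let $d_j:=\sum_ic_{ij}^2(p_i(1-p_i))^j$ be the diagonal part of the inner sum, and take $T\ge2$. For $j=1$, the inner sum is at most $\sum_ic_{i1}^2p_i\le(1+2/T)d_1$. For $j\ge2$, Cauchy–Schwarz bounds its off-diagonal part by
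$$\Big(\sum_i|c_{ij}|p_i^j\Big)^2\le d_j\sum_i\Big(\frac{p_i}{1-p_i}\Big)^j\le\frac{4d_j}T.$$
So the variance is at most $(1+4/T)\sum_i\mathbb E\psi_i(N_i)^2$. By (2), $\mathbb P(N_i=k)\le(1+o(1))P_k(\lambda_i)$ uniformly in $k$ and light $i$. Summing with $\sum_i\lambda_i=n$ finishes the proof. ∎

For lower bounds, let $(\lambda_1,\dots,\lambda_K)$ have any prior. Given it, let $N_i\sim\mathrm{Poisson}(\lambda_i)$ be independent. Put $N_0:=n-\sum_{i=1}^KN_i$. When $N_0\ge0$, draw $\lambda_0$ from the gamma density $\lambda\mapsto P_{N_0}(\lambda)$. Define
$$\mathcal E:=\{N_0>r\},\qquad U:=\sum_{i=1}^K\lambda_i\mathbf 1\{N_i=r\},\qquad\Delta:=\sum_{i=0}^K(\lambda_i-N_i).$$

**Lemma 2** (Exact Conditioning). *For any square-integrable $Y$, with the infimum taken over functions $\hat Y$ of $(N_1,\dots,N_K)$,*
$$n\sqrt{R(n,r)}\ge\inf_{\hat Y}\|Y-\hat Y\|-\big\|(U-\Delta U/n-Y)\mathbf 1_{\mathcal E}\big\|-\|\Delta^2\mathbf 1_{\mathcal E}\|/n-\|Y\mathbf 1_{\mathcal E^c}\|.$$

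*Proof.* On $\{N_0\ge0\}$, let $\Lambda:=\sum_{i=0}^K\lambda_i=n+\Delta$ and $p_i:=\lambda_i/\Lambda$. Relative to the prior times $d\lambda_0$, the joint density on this event is
$$\prod_{i=0}^KP_{N_i}(\lambda_i)=P_n(\Lambda)\cdot n!\prod_{i=0}^K\frac{p_i^{N_i}}{N_i!}.$$
So given this event and $p$, the counts are exactly multinomial with parameters $n$ and $p$.

Take any estimator $\hat M$. Averaging over the order of the draws does not increase its risk, so we may assume that it depends only on the counts. Then $\|(\hat M-M_r)\mathbf 1_{\mathcal E}\|^2\le\operatorname{risk}(\hat M)$. On $\mathcal E$ we have $(n+\Delta)M_r=U$, and so
$$nM_r=U-\Delta U/n+\Delta^2M_r/n.$$
Apply the triangle inequality with $\hat Y=n\hat M\mathbf 1_{\mathcal E}$, and use $0\le M_r\le1$. ∎

### A.4 Filter Lemmas

**Lemma 3** (Energy and Localization). *Fix a cutoff $\chi$, and let $r,S\to\infty$ with $S=O(r)$. Write $H:=H(r,S)$. The filter (1) satisfies:*

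1. $\langle g,h\rangle\ge\|h\|^2=\int\chi(x/S)^2\,d_xH(r,x)+o(H)$.
2. $\sqrt r\,|h(r)|=o(H)$.
3. $\sum_k\big((k-r)^2/r\big)^mh(k)^2=O(S^{-m}H)$ *for every fixed integer $m\ge0$.*

*Proof.* Put $u:=\ell_r$, $D:=x\,\frac{d}{dx}$, and $Q:=x(r+\frac12-\frac x4)$. By (5),
$$D^2u=-Qu,\qquad\hat g=Du+(1-x/2)u.$$

*Step 1: The mass of $u^2$.* Let $F(x):=\int_0^xu^2$. We claim that, for fixed $C$,
$$\sup_{x\le CS}\big|F(x)-\theta(r,x)/\pi\big|=o\big(\sqrt{S/r}\big).\tag{8}$$
In the range of (7),
$$u^2=\frac{1+\sin2\xi+O((\nu x)^{-1/2})}{\pi\sqrt{x(\nu-x)}}.$$
The first term integrates to $\theta(r,x)/\pi+O(1/r)$. The oscillating term integrates to $O(1/r)$ by the second mean value theorem, because $dx/\sqrt{x(\nu-x)}=2\,d\xi/(\nu-x)$. The error term contributes $O(\log(rS)/r)$, and the interval $[0,1/\nu]$ contributes $O(1/r)$. All these errors are $o(\sqrt{S/r})$.

Values $x>(1-\gamma)\nu$ occur only if $S\asymp r$. For them, monotonicity places both $F$ and $\theta/\pi$ in $[1-O(\sqrt\gamma)-o(1),\,1]$. Letting $\gamma\to0$ proves (8). In particular, $F(CS)=O(\sqrt{S/r})$.

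*Step 2: Energy.* Let $\zeta$ be smooth with bounded support. Integration by parts gives
$$\int\zeta(Du)^2=\int\big[\zeta Q+\tfrac12(x(x\zeta)')'\big]u^2,\qquad2\int\zeta(1-\tfrac x2)u\,Du=-\int\big(\zeta(x-\tfrac{x^2}2)\big)'u^2.$$
The boundary terms at $0$ carry a factor $x$ and vanish. Adding $\int\zeta(1-x/2)^2u^2$ yields
$$\int\zeta\hat g^2=r\int x\zeta u^2+\frac12\int\big[(1+x)(\zeta+x\zeta')+x^2\zeta''\big]u^2.$$
Take $\zeta(x)=\chi(x/S)^2$. The left side is $\|h\|^2$ by Parseval. The last integral is $O(S\sqrt{S/r})=O(H/r)$. The function $x\zeta$ has total variation $O(S)$, so (8) gives
$$r\int x\zeta\,dF=\frac r\pi\int x\zeta\,d_x\theta(r,x)+o(H).$$
On $[0,4r]$ we have $x=2r(1-\cos\theta)$, so $\frac r\pi x\,d_x\theta=d_xH$. Finally, $\langle g,h\rangle=\int\chi(x/S)\hat g^2\ge\|h\|^2$. This proves claim 1.

Cauchy–Schwarz gives $r\,h(r)^2\le r\|h\|^2F(CS)=O(H^2/S)$, which proves claim 2.

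*Step 3: Localization.* From now on, $\chi$ denotes $x\mapsto\chi(x/S)$. Let $A:=-x^{-1}(D^2+Q)$. By (5), $A\ell_k=(k-r)\ell_k$. Integration by parts and Parseval give
$$\sum_k(k-r)^{2m}h(k)^2=\|A^m(\chi\hat g)\|^2.$$

Put $\omega:=\sqrt{rS}$ and $\rho:=\sqrt{r/S}$, and note that $\rho$ is bounded below. Fix $0<\alpha<\beta$ such that $D\chi$ is supported in $[\alpha S,\beta S]$. Let $\mathcal C$ consist of the functions $\omega au+b\,Du$, where $a$ and $b$ are supported in this interval and $D^ja,D^jb=O(1)$ for every fixed $j\ge0$.

On this interval, $D^jQ=O(\omega^2)$ and $D^j(S/x)=O(1)$. Using $D^2u=-Qu$,
$$D(\omega au+b\,Du)=(\omega Da-bQ)u+(\omega a+Db)Du,$$
$$(D^2+Q)(\omega au+b\,Du)=(\omega D^2a-2Q\,Db-b\,DQ)u+(2\omega Da+D^2b)Du.$$
Both right sides lie in $\omega\mathcal C$. Since $\omega/S=\rho$, we obtain $A\mathcal C\subseteq\rho\,\mathcal C$.

For any smooth $f$,
$$A(\chi f)=\chi Af-x^{-1}\big(2D(f\,D\chi)-f\,D^2\chi\big).$$
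If $f=\hat g$ or $f=\omega u$, then $f\,D\chi$ and $f\,D^2\chi$ lie in $\mathcal C$, because $S=O(\omega)$. The last term then lies in $\rho\,\mathcal C$. Also $Au=0$ and $A\hat g=(r+1)\ell_{r+1}=\hat g+\rho\,\omega u$.

By induction, $\rho^{-m}A^m(\chi\hat g)$ is an element of $\mathcal C$ plus bounded constant multiples of $\chi\hat g$ and $\chi\omega u$. It is therefore $O(|\hat g|+\omega|u|)$ on $[0,\beta S]$ and zero elsewhere. Its squared norm is $O(H)$, by Step 1 and by Step 2 applied to a wider cutoff. This proves claim 3. ∎

**Lemma 4** (The Filter as a Signed Mixture). *Fix a cutoff $\chi$ supported in $[\eta,1-\eta]$, and let $1\le S\le4r$. There is a function $w$ on $[0,\infty)$ with*
$$\int w=0,\qquad\int P_k\,w=h(k)\ \text{ for all }k,\qquad\int(1+\lambda)^8|w(\lambda)|\,d\lambda\le Cr^Ce^{(1-\eta)S/2}.$$

*Proof.* Put $v(x):=\chi(x/S)\hat g(x)e^{x/2}$ and $w(\lambda):=\int v(x)J_0(2\sqrt{\lambda x})\,dx$. The second identity follows from (6) and Fubini's theorem.

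The operator $\mathcal Bf:=-(xf')'$ multiplies $J_0(2\sqrt{\lambda x})$ by $\lambda$. Since $|J_0|\le1$, integration by parts gives $\lambda^m|w(\lambda)|\le\int|\mathcal B^mv|$. The formula for $L_k'$ implies $|\ell_k^{(j)}|\le(k+1)^j$ by induction on $j$. Hence $\int|\mathcal B^mv|\le C_mr^{C_m}e^{(1-\eta)S/2}$. Taking $m=0$ and $m=10$ proves the bound.

After the substitutions $x=s^2/2$ and $\lambda=t^2/2$, the map $v\mapsto w$ is the radial Fourier transform on $\mathbb R^2$. Inversion at the origin gives $\int w=v(0)=0$. ∎

### A.5 An Information Inequality

Let $G$ be a probability measure on $[0,\infty)$ with positive mean and finite variance. Let $\sigma$ be a signed measure of total mass zero, and suppose $\tau|\sigma|\le G/2$. Put
$$G_t:=G+t\sigma,\qquad f_t(k):=\int P_k\,dG_t,\qquad h(k):=\int P_k\,d\sigma.$$
Draw $t$ from the density $q(t):=\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$. Given $t$, draw $K$ independent pairs with $\lambda_i\sim G_t$ and $N_i\sim\mathrm{Poisson}(\lambda_i)$. For a constant $B$, define
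$$y(\lambda,k):=\lambda\mathbf 1\{k=r\}-B(\lambda-k),\qquad Y:=\sum_{i=1}^Ky(\lambda_i,N_i),\qquad m_t(k):=\mathbb E_t[y\mid N=k].$$

**Lemma 5** (Van Trees for a Random Target). *Let $I_t:=\sum_kh(k)^2/f_t(k)$ and $\Gamma_t:=(r+1)h(r+1)-\sum_km_t(k)h(k)$. Then*
$$\frac1K\inf_{\hat Y}\|Y-\hat Y\|^2\ge\inf_t\mathbb E_t\operatorname{Var}_t(y\mid N)+\frac{(\inf_t\Gamma_t)_+^2}{\sup_tI_t+\pi^2/(K\tau^2)}.$$

*Proof.* Let $Z_t:=\sum_im_t(N_i)$. Conditioning on $t$ and the counts gives
$$\|Y-\hat Y\|^2=K\,\mathbb E\operatorname{Var}_t(y\mid N)+\|Z_t-\hat Y\|^2.$$
We have $\sum_kf_t(k)m_t(k)=\mathbb E_ty=(r+1)f_t(r+1)$. Differentiating in $t$ gives $\sum_kf_t(k)\,\partial_tm_t(k)=\Gamma_t$. All interchanges here and below are justified because $G/2\le G_t\le3G/2$, so that $|m_t(k)|$ and $\tau|\partial_tm_t(k)|$ are at most $C\,\mathbb E_0[\,|y|\mid N=k]$.

Let $\mathcal S:=\partial_t\log\big(q(t)\prod_if_t(N_i)\big)$. Integration by parts in $t$, for each fixed vector of counts, gives
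$$\mathbb E[(\hat Y-Z_t)\mathcal S]=\mathbb E\,\partial_tZ_t=K\,\mathbb E\Gamma_t.$$
Since $\sum_kh(k)=0$, we also have $\mathbb E\mathcal S^2=K\,\mathbb EI_t+\pi^2/\tau^2$. Cauchy–Schwarz finishes the proof. ∎

### A.6 Main Results

#### Upper Bounds for Theorems 1 and 2

It suffices to treat finitely supported $p$. Indeed, for fixed $n$, merging a tail of vanishing mass into one symbol changes the mean squared error of $\hat M^h$ by a vanishing amount. We have
$$n(\hat M^h-M_r)=\sum_i\psi_{\lambda_i}(N_i),\qquad\psi_\lambda(k):=h(k)-h(0)-(\lambda-r)\mathbf 1\{k=r\}.$$

Steps 1–4 cover two choices of $h$:

- $h=g$, for $r\le T$.
- The filter (1), for $T/4\le r\le n^{3/4}$. Here $S:=\log(nr^3)$, and $\chi$ equals $1$ on $[0,1+\eta]$ and $0$ beyond $1+2\eta$. Note that $S=O(r)$ and $S\le4T$.

Call a term *negligible* if its $L^2$ norm is $o(\sqrt n\,(r+1)^{-1/4})$. Since $V(n,r)$ is at least of order $r^{-1/2}$, such terms do not affect the claimed limits.

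*Step 1: Heavy symbols.* There are at most $T$ of them. Each has $\mathbb P(N_i=r)\le e^{-cn/T}$ by a Chernoff bound. Their total contribution therefore has norm at most $2T\|h\|+o(1)$. This is $O(T^2)$ for GT, and $O(T^2n^{3/16})$ for the filter by Lemma 3. Both are negligible, because $\sqrt n\,r^{-1/4}\ge n^{5/16}$.

*Step 2: Bias of the light symbols.* Write $\psi_\lambda(k)=W_\lambda(k)+(h-g)(k)-(h-g)(0)$. The ratio of consecutive binomial probabilities, together with (2) and (3), gives
$$\mathbb EW_{\lambda_i}(N_i)=\mathbb P(N_i=r)\frac{p_i(\lambda_i-r)}{1-p_i}=O(p_i).$$
These terms sum to $O(1)$. For the filter, (6) shows that the remaining bias of symbol $i$ is
$$-\int\big(1-\chi(x/S)\big)\hat g(x)e^{-x/2}\big(L_n(p_ix)-1\big)\,dx.$$
We have $|\hat g|\le2r+1$, and the formula for $L_n'$ gives $|L_n(y)-1|\le nye^{y/2}$. The sum over light symbols is therefore at most
$$n(2r+1)\int_{(1+\eta)S}^\infty xe^{-(1-1/T)x/2}\,dx=O\big(Tn^{(1-\eta)/2}r^{-1/2}\big)$$
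in absolute value, which is negligible.

*Step 3: Variance for fixed $r$.* For $B\in[0,1]$, the function $(r+1+\lambda-2B)P_r(\lambda)$ is strictly log-concave where it is positive. It thus has a unique maximizer $\lambda(B)$, which is continuous in $B$. The map $B\mapsto P_r(\lambda(B))$ has a fixed point in $[0,1]$. At that point,
$$B^2\le B^2+\max_\lambda(r+1+\lambda-2B)P_r(\lambda)=\big(r+1+\lambda(B)\big)B-B^2\le c_r.$$
Lemma 1 and (4), with this $B$, give $\operatorname{risk}(\mathrm{GT})\le(c_r+o(1))/n$.

*Step 4: Variance for growing $r$.* Apply Lemma 1 with $B=0$. Since $\psi_\lambda(0)=0$, we must bound
$$\lambda^{-1}\mathsf E_\lambda\psi_\lambda^2=\sum_{k\ge1}\psi_\lambda(k)^2\,\frac{P_{k-1}(\lambda)}k.$$
The weights sum to at most one. We have $h(0)=0$ for GT and $|h(0)|=O(re^{-S/2})=o(r^{-1/4})$ for the filter. So we may drop $h(0)$ by the triangle inequality. With $\lambda=r+z\sqrt r$, what remains is
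$$\sum_{k\ge1}h(k)^2\frac{P_{k-1}(\lambda)}k+\big(rz^2-2z\sqrt r\,h(r)\big)\frac{P_{r-1}(\lambda)}r.\tag{9}$$

For the filter, write $H:=H(r,S)$ and split the sum into three ranges.

- For $|k-r|\le\sqrt r\,S^{-1/4}$, the weight is $r^{-3/2}(\varphi(z)+o(1))$ by (3).
- For the other $k\ge r/2$, the weight is $O(r^{-3/2})$. These $k$ carry $\sum h(k)^2=O(H/\sqrt S)$, by Lemma 3 with $m=1$.
- For $k<r/2$, the weight is at most one. These $k$ carry $\sum h(k)^2=O(H/r^2)$, by Lemma 3 with $m=2$.

Also $\sqrt r\,|h(r)|=o(H)$. So, uniformly in $\lambda$, (9) is at most
$$r^{-3/2}\big[\varphi(z)(\|h\|^2+rz^2)+o(H+r)\big].$$
Lemma 3 gives $\|h\|^2\le H(r,(1+2\eta)S)+o(H)$. If $r\le T^4$, then $S\sim T$. If $r>T^4$, then $H=o(r)$. In either case the risk is at most $(1+o_\eta(1)+o(1))V(n,r)/n$. A diagonal argument lets $\eta$ tend to zero slowly.

For $h=g$, only $k=r$ and $k=r+1$ contribute to (9). Then (3) gives
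$$\operatorname{risk}(\mathrm{GT})\le(1+o(1))\sqrt{2r/\pi}\,/\,n\qquad(r\to\infty,\ r\le T).\tag{10}$$
This matches $V/n$ when $r\le T/4$.

*Step 5: The empirical estimator.* Take $h=0$ and $r\to\infty$ with $r\le n/4$. Expanding the square and using (2),
$$n^2\,\mathbb E(\hat M^0-M_r)^2\le\frac{P_{n-r}(n-r)}{P_n(n)}\sum_i(\lambda_i-r)^2P_r(\lambda_i)+C\Big(\sum_i|\lambda_i-r|P_r(\lambda_i)\Big)^2.$$
Now use $P_r(\lambda)=\lambda P_{r-1}(\lambda)/r$ and (3). The first sum is at most $nr^{-1/2}(\max_zz^2\varphi(z)+o(1))$, and the last term is $O(n^2/r^2)$. The prefactor is bounded, and it tends to one if $r=o(n)$. So the risk is at most $(1+o(1))V/n$ for $n^{2/3}\ll r\ll n$, and it is $O(1/n)$ for $n^{3/4}\le r\le n/4$.

If $r>n/4$, at most three symbols have count $r$. The mean squared error is then at most $3n^{-2}\sum_i\mathbb E(N_i-\lambda_i)^2\le3/n$. ∎

#### Lower Bounds for Theorems 1 and 2

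*Step 0: A common reduction.* Fix $\varepsilon\in(0,\frac14)$. We use priors of the form in Section A.5. Each will satisfy, uniformly in $t$,
$$K\,\mathbb E_t\lambda=(1-\varepsilon+o(1))n,\qquad K\asymp\frac n{r+1},\qquad\mathbb E_t(\lambda-r)^8=O\big((r+1)^4\big).\tag{11}$$
By the Marcinkiewicz–Zygmund inequality, the eighth central moment of $\sum_iN_i$ given $t$ is $O(n^4)$. Since $r=o(n)$, it follows that $\mathbb P(\mathcal E^c)=O(n^{-4})$. The same inequality and the moments of the gamma law give $\|\Delta\mathbf 1_{\mathcal E}\|_4=O(\sqrt n)$. Also $\|Y\|_4=O(n)$. So the last two terms in Lemma 2 are $O(1)$, and
$$n\sqrt{R(n,r)}\ge\inf_{\hat Y}\|Y-\hat Y\|-\big\|\big((U/n-B)\Delta+B(\lambda_0-N_0)\big)\mathbf 1_{\mathcal E}\big\|-O(1).\tag{12}$$
We will use that $(\lambda_0-N_0)^2$ has conditional mean $N_0+2$ given all the other variables.

*Step 1: Fixed $r$.* Let $\lambda_*>0$ attain the maximum defining $c_r$. For small $\eta>0$, put
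$$G:=(1-\eta)\delta_{\lambda_*}+\eta\,\mathrm{Unif}[\lambda_*,\lambda_*+1],\qquad\bar\lambda:=\int\lambda\,dG,\qquad B:=\bar\lambda^{-1}\int\lambda P_r\,dG.$$
Take $K:=\lfloor(1-\varepsilon)n/\bar\lambda\rfloor$, $\tau:=n^{-1/4}$, and $d\sigma:=s\,dG$, where $s$ is a fixed bounded function with $G$-mean zero. Then (11) holds.

We have $\|U/n-B\|_4=\varepsilon B+o(1)$ and $\mathbb E[N_0\mathbf 1_{\mathcal E}]\le(\varepsilon+o(1))n$. So the subtracted norm in (12) is eventually at most $C\sqrt{\varepsilon n}$, with $C$ independent of $\varepsilon$.

Put $d(k):=(r+1)\mathbf 1\{k=r+1\}-m_0(k)$ and $\bar s(k):=\mathbb E_0[s(\lambda)\mid N=k]$. Then $\mathbb E_0d=0$ and $h=f_0\bar s$. Since $\tau\to0$ and $K\tau^2\to\infty$, the bound in Lemma 5 converges to
$$\mathbb E_0\operatorname{Var}_0(y\mid N)+\frac{(\mathbb E_0[d\,\bar s])^2}{\mathbb E_0\bar s^2}.\tag{13}$$

The functions $\bar s$ are dense in the mean-zero subspace of $L^2(f_0)$. To see this, let $e$ have mean zero and be orthogonal to all of them. Then $\mathsf E_\lambda e(N)=0$ for $G$-almost every $\lambda$. The power series $\sum_ke(k)\lambda^k/k!$ thus vanishes almost everywhere on an interval, and so $e=0$.

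The supremum of (13) over $s$ is therefore
$$\mathbb E_0\operatorname{Var}_0(y\mid N)+\mathbb E_0d^2=\mathbb E_0\big((r+1)\mathbf 1\{N=r+1\}-y\big)^2=\int\lambda\big[(r+1+\lambda-2B)P_r+B^2\big]\,dG,$$
where the last equality is (4). Let $n\to\infty$, then let $\varepsilon\to0$, and then take the supremum over $s$. This bounds $\liminf nR(n,r)$ below by the last integral divided by $\bar\lambda$. As $\eta\to0$, that ratio tends to $c_r$. Theorem 1 follows.

*Step 2: The reduction for growing $r$.* Take $B:=0$ and $K:=\lfloor(1-\varepsilon)n/r\rfloor$. Write $U_i:=\lambda_i\mathbf 1\{N_i=r\}$. Given $t$, the terms $\lambda_l-N_l$ with $l\notin\{0,i,j\}$ are centered and independent of $(U_i,U_j)$, with total variance at most $n$. Hence, under (11),
$$\mathbb E[U_iU_j\Delta^2\mathbf 1_{\mathcal E}]\le C\,\mathbb E\big[U_iU_j\big(n+(\lambda_i-r)^2+(\lambda_j-r)^2\big)\big].$$
By (3), this is $O(nr^{3/2})$ for $i=j$ and $O(nr)$ for $i\ne j$. The square of the subtracted norm in (12) is therefore
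$$O(\sqrt r+n/r)=o(n/\sqrt r)=o(nV).$$
It remains to make the bound of Lemma 5 close to $nV/K$.

*Step 3: The prior.* Let $z\in[0,\sqrt2]$ attain the maximum in $V(n,r)$. Let $G_*$ put mass $\frac12$ on each of $r\pm z\sqrt r$. Let $G_\circ$ have density proportional to $(1+(\lambda-r)^2/r)^{-5}$ on $[0,\infty)$.

If $r>T^4$, take $w:=0$. If $r\le T^4$, take $S:=\min\{T,4r\}$, so that $H:=H(r,S)=H(r,T)$. Let $\chi$ be supported in $[\eta,1-\eta]$ and equal to one on $[2\eta,1-2\eta]$. Take $h$ from (1) and $w$ from Lemma 4. By Lemma 3,
$$\langle g,h\rangle\ge\|h\|^2\ge(1-o_\eta(1)-o(1))H.\tag{14}$$

In both cases, put $\kappa:=n^{-1/2+\eta/3}$, $\tau:=n^{-1/2+\eta/4}$, and $d\sigma:=w\,d\lambda$, and define
$$G:=\Big(1-\varepsilon-\kappa\int|w|\Big)G_*+\varepsilon G_\circ+\kappa|\sigma|.$$
Lemma 4 gives $\kappa\int(r+\lambda)^8|w|\le n^{-\eta/6}T^{O(1)}\to0$. So $G$ is a probability measure for large $n$. Since $\tau/\kappa\to0$, we have $(1-o(1))G\le G_t\le(1+o(1))G$ uniformly in $t$. In particular, (11) holds.

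*Step 4: The three terms of Lemma 5.* Keeping only the two atoms and using (3),
$$\mathbb E_t\operatorname{Var}_t(y\mid N)=\min_c\int(\lambda-c)^2P_r\,dG_t\ge(1-\varepsilon)\sqrt r\,\big(z^2\varphi(z)-o(1)\big).\tag{15}$$
If $r>T^4$, then $H(r,T)=o(r)$, and (15) is all we need. Assume from now on that $r\le T^4$.

Put $v_k:=(k-r)^2/r$. For $v_k\le S^{-1/2}$, (3) gives
$$\sqrt r\,f_t(k)\ge(1-\varepsilon)\varphi(z)-o(1).$$
For general $k$, the gamma density $P_k(\cdot)$ satisfies $\int r^{-1}(\lambda-r)^2P_k(\lambda)\,d\lambda\le C(1+v_k)$. Jensen's inequality, applied to the component $G_\circ$, then gives $\sqrt r\,f_t(k)\ge c\,\varepsilon(1+v_k)^{-5}$. By Lemma 3,
$$\sum_{v_k>S^{-1/2}}(1+v_k)^5h(k)^2\le C\sum_k\big(S^{1/2}v_k+v_k^5\big)h(k)^2=o(H).$$
Combining the two ranges of $k$,
$$I_t\le\sqrt r\,\Big(\frac{\|h\|^2}{(1-\varepsilon)\varphi(z)}+o(H)\Big).\tag{16}$$

Finally, $m_t(k)=0$ for $k\ne r$, and $m_t(r)-r=f_t(r)^{-1}\int(\lambda-r)P_r\,dG_t=O(\sqrt r)$ by (3). So Lemma 3 gives
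$$\Gamma_t=\langle g,h\rangle-(m_t(r)-r)h(r)\ge\|h\|^2-o(H).\tag{17}$$

*Step 5: Conclusion.* When $r\le T^4$ we have $K\tau^2\to\infty$, and we insert (14)–(17) into Lemma 5. When $r>T^4$ we insert only (15). In both cases,
$$\inf_{\hat Y}\|Y-\hat Y\|^2\ge\big(1-o_\eta(1)-o(1)\big)(1-\varepsilon)^2\,\frac n{r^{3/2}}\,\varphi(z)\big(H(r,T)+rz^2\big).$$
Combine this with (12) and Step 2, and then let $\eta,\varepsilon\to0$. Theorem 2 follows. ∎

### A.7 Proofs of Corollaries

**Proof of Corollary 1.** Theorem 1 handles bounded subsequences, so let $r\to\infty$. With $\theta=\theta(r,T)$, the definition of $V$ gives
$$V(n,r)=\sqrt{\frac{2r}\pi}\Big(\frac{\theta-\sin\theta}\pi+O(1/r)\Big).\tag{18}$$
If $\limsup r/T\le\frac14$, then $\theta\to\pi$, and (10) shows that GT is asymptotically minimax.

Otherwise, the bracket in (18) is bounded away from one along a subsequence. It is then enough to show that $\operatorname{risk}(\mathrm{GT})\ge(1-o(1))\sqrt{2r/\pi}\,/\,n$.

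Give mass $r/n$ to each of $K=\lfloor n/r\rfloor$ symbols, and give the remaining mass to one more symbol. For $i\le K$, (2) gives $\mathbb EW_r(N_i)^2\sim2r^2/\sqrt{2\pi r}$. For distinct $i,j\le K$, let $q:=\mathbb P(N_i=N_j=r)=O(1/r)$. Ratios of multinomial probabilities give
$$\mathbb E[W_r(N_i)W_r(N_j)]=r^2q\Big(\frac{n-2r-1}{n-2r}-2+1\Big)=-\frac{r^2q}{n-2r}.$$
The diagonal terms sum to $(1+o(1))\,n\sqrt{2r/\pi}$, and the off-diagonal terms sum to $O(n/r)$. The extra symbol contributes a term with squared norm $O(r^{3/2})=o(n\sqrt r)$. Dividing by $n^2$ proves the bound. ∎

**Proof of Corollary 2.** For $r\le T/4$, the leading term of (18) is at most $\sqrt{T/(2\pi)}$. For $r\ge T/4$, we have $\sqrt r=\sqrt T/(2\sin(\theta/2))$, so the leading term equals
$$\sqrt{\frac T{2\pi}}\cdot\frac1\pi\Big(\frac\theta{\sin(\theta/2)}-2\cos\frac\theta2\Big).$$
The bracket increases on $(0,\pi]$ and equals $\pi$ at $\theta=\pi$. Hence $V(n,r)\le\sqrt{T/(2\pi)}+O(1)$, with asymptotic equality at $r=\lfloor T/4\rfloor$.

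Now let $r_n$ maximize $R(n,r)$, and pass to subsequences. If $r_n$ is bounded, the risk is $O(1/n)$ by Theorem 1. If $r_n\ge n^{3/4}$, it is $O(1/n)$ by Step 5 of the upper bounds. In the remaining case Theorem 2 applies, and the claim follows. ∎
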